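# Operator Learning for Finite-State Mean-Field Games without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofgard, Cohen and Laurière proved that the flow map of a parametrized family of finite-state mean-field games (MFGs) can be learned from solved instances when the costs are Lasry–Lions monotone. We determine the best possible rate when monotonicity is dropped. Consider $d$ states, $k$ parameters and uniformly sampled inputs. Suppose that the mean-field costs, the Hamiltonian and the optimal rates are $\mathcal C^{1,1}$ and depend on the parameters in a Lipschitz way. We construct a selection of equilibria that satisfies a weak-$L^1$ Lipschitz estimate. Its minimax mean-squared error from $n$ exact samples is of order $n^{-2/(d+2k)}$, with no logarithmic factor. The lower bound uses games with unique equilibria, so no other selection does better.

Two examples with two states mark the limits of this result. In the first, the data are smooth and undamped Picard iteration converges almost everywhere, but no network with weight bound $K$ fits its output with mean-squared error below $c/\log^2K$. In the second, the controls are bang-bang and the equilibrium flow is unique, but no uniform learning rate exists.

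## 1. Introduction

Mean-field games, introduced in [1, 2], describe Nash equilibria in large populations of identical players. On a finite state space, an equilibrium solves a forward–backward system of ODEs whose data include an initial distribution $\eta$ and cost parameters $\kappa\in\mathbb R^k$. Hofgard, Cohen and Laurière [3] propose to solve random instances by Picard iteration and fit a neural network to the **flow map** $(t,\eta,\kappa)\mapsto u^{\eta,\kappa}(t)$, where $u^{\eta,\kappa}$ is the value function. They prove that this map is Lipschitz. They deduce an approximation error $\mathcal O(K^{-1/(d+k+2)})$ for networks with weight bound $K$, and a mean-squared error $\mathcal O(n^{-1/(d+k+4)}\log n)$ from $n$ samples.

All three results rest on Lasry–Lions monotonicity, which expresses an aversion to crowds and fails in models of imitation or coordination. Without it there may be many equilibria, and even a unique equilibrium may react arbitrarily sharply to the data. Nevertheless, the method performs well in [3] on a cybersecurity model that lies outside the hypotheses. In this work, we ask how far the guarantees extend.

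**Main Contributions.** The first three results assume $\mathcal C^{1,1}$ data that are Lipschitz in $\kappa$ (Assumption 2.1) and uniform sampling. They require neither monotonicity nor uniqueness.

- **Regularity:** We construct a selection of equilibria $\Phi^*$. The set of inputs at which a perturbation of size $h$ can move $\Phi^*$ by more than $\ell$ has measure $\mathcal O(h/\ell)$ (Theorem 4.1).
- **Sharp sample complexity:** The minimax mean-squared error for $\Phi^*$ is of order $n^{-2/(d+2k)}$ (Theorem 4.2). The lower bound holds for the quadratic Hamiltonian of [3], among families with unique equilibria.
- **Neural networks:** The approximation rate of [3] holds for $\Phi^*$ in $L^2$, with wider networks. Empirical risk minimization achieves mean-squared error $\mathcal O((\log^3n/n)^{1/(d+k+3)})$, up to optimization and label errors (Corollary 4.3).
- **Counterexamples:** The network guarantee can fail if the labels come from undamped Picard iteration (Theorem 5.1). No uniform rate exists if piecewise linear Hamiltonians are allowed together with non-monotone terminal costs (Theorem 5.2).

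**Random Initial Distributions.** Our starting point is that the method of [3] draws $\eta$ at random. Integrating the MFG system backward from a terminal distribution $\nu$ gives an initial distribution $G(\nu)$, and $G$ is Lipschitz whether or not the game is monotone. The image under $G$ of a grid of mesh $\ell$ therefore has surface area $\mathcal O(1/\ell)$. A random $\eta$ is rarely close to this image. Away from it, the Brouwer degree identifies a grid cell that contains an equilibrium and continues to do so under perturbation.

**Related Work.** Selection of equilibria has been studied for two-state models in [4, 5]. For potential games on any finite state space, Cecchin and Delarue [6] select the minimizers of a control problem, and the selected master field is the gradient of a semiconcave function. This is the closest regularity result that we know. Our selection needs no potential. It is designed to be learned, and we do not claim that it arises from finite-player games or from vanishing noise. Bressan and Nguyen [7] prove qualitative stability for generic first-order games, whereas our estimates are quantitative and hold for every family in the class. For Lipschitz targets, Yang and Zhou [9] have already improved the network bounds of [8] on which [3] relies. Our targets may be discontinuous. To our knowledge, no learning rate was known for flow maps of general non-monotone families.

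Several ideas are borrowed. Bisection guided by the degree is a classical root-finding method [10, 11]. Theorem 4.1 is related to the fact that the inverse of a Lipschitz homeomorphism has bounded variation [12]. The exponent in Theorem 4.2 is an anisotropic version of the one for recovering sets with smooth boundaries [13], and the proof reduces to that kind of problem at each scale. Theorem 5.1 uses fractal basin boundaries and chaotic transients, as studied in [14, 15]. It was observed in [16] that a solver's choice among several solutions can obstruct learning.

**Organization.** Section 2 states the model, and Section 3 defines the selection. Section 4 gives the upper and lower bounds, and Section 5 gives the two counterexamples. All proofs are in Appendix A.

## 2. Background

### 2.1. Finite-State MFGs

Fix $d\ge2$, $k\ge1$ and $T>0$, and put $m=d-1$ and $\mathcal K=[0,1]^k$. We identify the set $\mathcal P$ of probability vectors on $[d]=\{1,\dots,d\}$ with a simplex in $\mathbb R^m$ by dropping the last coordinate. Inputs are written $z=(t,\eta,\kappa)\in\mathcal Z=[0,T]\times\mathcal P\times\mathcal K$, and $\rho$ is the uniform probability on $\mathcal Z$.

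**Forward–backward system.** A player in state $x$ jumps to $y\ne x$ at a chosen rate $a_y$ in a compact interval $\mathbb A\subset[0,\infty)$. If the population has distribution $\mu$, the running cost is $f_\kappa(x,a)+F_\kappa(x,\mu)$ and the terminal cost is $g_\kappa(x,\mu)$. Let
$$H_\kappa(x,p)=\min_a\Big\{f_\kappa(x,a)+\sum_{y\ne x}a_yp_y\Big\}.$$
When the minimizer is unique, denote it by $\gamma^*_\kappa(x,p)$, with its $x$-th entry chosen so that the entries sum to zero. Writing $\Delta_xu=(u_y-u_x)_{y\in[d]}$, equilibria correspond to solutions of
$$
\begin{cases}
\dot u_x+H_\kappa(x,\Delta_xu)+F_\kappa(x,\mu)=0,\\[2pt]
\dot\mu_x=\sum_y\mu_y\,\gamma^*_{\kappa,x}(y,\Delta_yu),\\[2pt]
\mu(0)=\eta,\qquad u_x(T)=g_\kappa(x,\mu(T)).
\end{cases}\tag{2.1}
$$

**Smoothness.** Let $r\ge1$ be an integer. We call a function $\varphi(w,\kappa)$ **$(r,B)$-regular** if
$$\|\varphi(\cdot,\kappa)\|_{\mathcal C^{r-1,1}}\le B\qquad\text{and}\qquad|\varphi(w,\kappa)-\varphi(w,\tilde\kappa)|\le B|\kappa-\tilde\kappa|$$
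for all $w,\kappa,\tilde\kappa$. Set $R=\sup|g|+T\sup|H_\kappa(x,0)+F_\kappa(x,\mu)|$, the usual a priori bound on $u$.

**Assumption 2.1.** *The minimizer $\gamma^*$ is unique. The costs $F$ and $g$ are $(r,B)$-regular on $\mathcal P$, and $H$ and $\gamma^*$ are $(r,B)$-regular on $[-2R-2,2R+2]^d$.*

Let $\mathcal G_r$ be the class of families satisfying Assumption 2.1. The case $r=2$ is the smoothness used in [3], imposed here on an explicit box. We assume neither monotonicity of $F$ and $g$ nor strong concavity of $H$. Constants $c,C>0$ depend only on $d,k,r,B,T$.

**The quadratic model.** The benchmark of [3] has $f(x,a)=4\sum_{y\ne x}(a_y-2)^2$ and $\mathbb A=[1,3]$. For $p\in[-8,8]^d$ and $y\ne x$, this gives
$$H(x,p)=\sum_{y\ne x}\Big(2p_y-\frac{p_y^2}{16}\Big),\qquad\gamma_y^*(x,p)=2-\frac{p_y}8.\tag{2.2}$$

### 2.2. Flow Maps and Characteristics

If (2.1) has exactly one solution for each $(\eta,\kappa)$, the flow map is $\Phi(t,\eta,\kappa)=u^{\eta,\kappa}(t)$. In general, we parametrize solutions by their terminal distribution. Let $Q_0=(-1,2)^m$, and let $\deg$ denote the Brouwer degree.

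**Lemma 2.2.** *Each family in $\mathcal G_r$ has maps $G_\kappa:\mathbb R^m\to\mathbb R^m$ and $V_\kappa:[0,T]\times\mathbb R^m\to\mathbb R^d$ with the following properties.*

1. *$G-\mathrm{id}$ and $V$ are $(r,C)$-regular.*
2. *For $\eta\in\mathcal P$, we have $G_\kappa(\nu)=\eta$ if and only if (2.1) has a solution with $\mu(T)=\nu$. In that case $u(t)=V_\kappa(t,\nu)\in[-R,R]^d$.*
3. *$\deg(G_\kappa,Q_0,\eta)=1$ for every $\eta\in\mathcal P$.*

## 3. Learning Flow Maps without Monotonicity

**Sampling method.** Divide $Q_0$ into $2^{jm}$ congruent open cubes, and let $S_j$ be the union of their boundaries. Then $S_j$ consists of $m(2^j+1)$ cross-sections of $\overline{Q_0}$, which we call **walls**. Let $\mathcal Z^*$ be the set of inputs with $\eta\notin\bigcup_jG_\kappa(S_j)$. It has full measure by Lemma A.1 below.

> **Algorithm 1 (Selection by degree).** Input: $(t,\eta,\kappa)\in\mathcal Z^*$.
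> 1. For $j=0,1,\dots$, divide $Q_j$ into its $2^m$ dyadic subcubes. Let $Q_{j+1}$ be the first of them, in lexicographic order, with $\deg(G_\kappa,Q_{j+1},\eta)>0$.
> 2. Let $\nu^*$ be the point in $\bigcap_j\overline{Q_j}$.
> 3. Return $\Phi^*(t,\eta,\kappa)=V_\kappa(t,\nu^*)$.

Since the degree is additive, a suitable subcube always exists. Each $Q_j$ contains a preimage of $\eta$, so $G_\kappa(\nu^*)=\eta$. Hence $\Phi^*(\cdot,\eta,\kappa)$ is the value function of an exact equilibrium.

If equilibria are unique, then $\Phi^*=\Phi$ on $\mathcal Z^*$, and any convergent solver produces the same labels. For $d=2$, Algorithm 1 is ordinary bisection. For large $d$, computing degrees may be expensive, and we make no claim about running time.

**Architecture.** As in [3, 8], $\mathcal{NN}(W,L,K)$ denotes the ReLU networks with $L$ hidden layers of width at most $W$ whose weights satisfy
$$\|A_L\|\prod_{j<L}\max\{\|(A_j,b_j)\|,1\}\le K.$$
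Here $\|\cdot\|$ is the largest absolute row sum. These networks are $K$-Lipschitz for the maximum norms.

**Training method.** Draw $z_1,\dots,z_n$ independently from $\rho$, with labels $y_i$ satisfying $\mathbb E|y_i-\Phi^*(z_i)|^2\le\varepsilon_{\rm sol}^2$. Choose measurably a network that minimizes $\frac1n\sum_i|\Psi(z_i)-y_i|^2$ over $\mathcal{NN}(W,L,K)$ up to an error $\varepsilon_{\rm opt}$. Let $\widehat\Psi_n$ be this network with its outputs clipped to $[-R,R]$.

## 4. Theoretical Guarantees

We begin with the substitute for the Lipschitz estimate [3, Theorem 4.1]. For $z\in\mathcal Z^*$, put
$$\operatorname{osc}_h(z)=\sup\{|\Phi^*(\tilde z)-\Phi^*(z)|:\ \tilde z\in\mathcal Z^*,\ |\tilde z-z|<h\}.$$

**Theorem 4.1.** *Under Assumption 2.1, for all $h,\ell>0$,*
$$\rho(\operatorname{osc}_h>\ell)\le C\frac h\ell\qquad\text{and}\qquad\int\operatorname{osc}_h^2\,d\rho\le Ch.$$

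For a class $\mathcal G$ of families, define the minimax risk
$$\mathcal R_n(\mathcal G)=\inf_{\widehat\Phi}\ \sup_{\mathcal G}\ \mathbb E\|\widehat\Phi-\Phi^*\|^2_{L^2(\rho)}.$$
The estimator $\widehat\Phi$ knows the class and observes $n$ independent pairs $(z_i,\Phi^*(z_i))$ with $z_i\sim\rho$. For families with unique equilibria, $\Phi^*$ means the flow map.

Let $\mathcal U_r\subset\mathcal G_r$ consist of the families with the quadratic model (2.2), $F=0$, a $\mathcal C^\infty$ terminal cost, and exactly one solution of (2.1) for every $(\eta,\kappa)$. Our main result is the following.

**Theorem 4.2.** *Let $d\ge2$ and $k,r\ge1$, and let $B$ be sufficiently large in terms of $d,k,r,T$. Put $q=k+(d-2)/r$. Then, for all $n\ge1$,*
$$c\,n^{-1/(q+1)}\le\mathcal R_n(\mathcal U_r)\le\mathcal R_n(\mathcal G_r)\le C\,n^{-1/(q+1)}.$$
*For $r=2$, the rate is $n^{-2/(d+2k)}$. The lower bound persists if every sample reveals the whole trajectory $(u,\mu)$.*

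Thus multiplicity of equilibria does not affect the rate, provided that the labels come from Algorithm 1. No other selection rule improves the rate, because all rules agree on $\mathcal U_r$. The families in $\mathcal U_2$ satisfy every hypothesis of [3] except monotonicity of $g$. The lower bound makes no assertion about the monotone subclass.

The estimator in the upper bound searches a finite cover of the class. For the training method of [3], Theorem 4.1 gives a slower rate.

**Corollary 4.3.** *Under Assumption 2.1, let $K\ge1$, $L\ge1$, $W\ge dK^2$ and $n\ge2$. Then*
$$\inf_{\Psi\in\mathcal{NN}(W,L,K)}\|\Psi-\Phi^*\|_{L^2(\rho)}\le CK^{-1/(d+k+2)},$$
$$\mathbb E\|\widehat\Psi_n-\Phi^*\|^2_{L^2(\rho)}\le C\Big(K^{-2/(d+k+2)}+\frac{K^2L\log^3n}{n}+\varepsilon_{\rm opt}+\varepsilon_{\rm sol}^2\Big).$$

For fixed $L$ and $K\asymp(n/\log^3n)^{(d+k+2)/(2(d+k)+6)}$, the first two terms are $\mathcal O((\log^3n/n)^{1/(d+k+3)})$. The exponents of [3, Corollaries 4.3 and 4.5] therefore do not require monotonicity. We do use wider networks, and we measure the approximation error in $L^2$ instead of the uniform norm.

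## 5. Counterexamples

**Example 1: Labels from Picard Iteration.** One might hope that Algorithm 1 is unnecessary whenever Picard iteration converges. We consider the undamped iteration used in the experiments of [3], with the backward and forward equations solved exactly. The initial guess for $\mu$ is the uniform distribution.

**Theorem 5.1.** *Let $d=2$, $k=1$, $T=2$ and $F=0$, with the quadratic model (2.2). There is a $\mathcal C^\infty$ terminal cost, affine in $\kappa$, for which this iteration converges to a solution of (2.1) for almost every $(\eta,\kappa)$, and its limit $\Phi^{\rm Pic}$ satisfies*
$$\|\Psi-\Phi^{\rm Pic}\|^2_{L^2(\rho)}\ge\frac{c}{\log^2K}$$
*for every $K\ge2$ and every $K$-Lipschitz $\Psi$. In particular, this holds for all $\Psi\in\mathcal{NN}(W,L,K)$, whatever the width and depth.*

For the same family, Corollary 4.3 approximates $\Phi^*$ with mean-squared error $\mathcal O(K^{-2/5})$. The difficulty is thus created by the solver's choice among equilibria.

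**Example 2: Bang-Bang Controls.** The cybersecurity model in [3] has a piecewise linear Hamiltonian, so it violates Assumption 2.1. With such controls the population can forget $\eta$ in finite time. Sampling $\eta$ at random then no longer helps.

**Theorem 5.2.** *Let $d=2$, $k\ge1$, $T=2$, $\mathbb A=[0,1]$, $f=0$ and $F(x,\mu)=\mu_x$. For each $r$ there is a constant $B_r$ with the following property. For every continuous $\phi:\mathcal K\to[\frac18,\frac38]$, there is a $\mathcal C^\infty$ terminal cost with $\|g\|_{\mathcal C^r(\mathcal P\times\mathcal K)}\le B_r$ such that, for every $(\eta,\kappa)$, the equilibrium pair $(u,\mu)$ exists, is unique, and satisfies*
$$\mu_1(T)-\mu_2(T)=\phi(\kappa).$$
*The minimax risk over these families is bounded below by a positive constant independent of $n$.*

This does not show that the cybersecurity model itself is hard to learn. It shows that a guarantee for bang-bang models must use more than smooth costs and uniqueness.

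## 6. Conclusion

For smooth finite-state MFGs, a random initial distribution can replace monotonicity in the analysis of operator learning. The resulting minimax rate is $n^{-2/(d+2k)}$ for $\mathcal C^{1,1}$ data. The examples show that neither a careful choice of labels nor regularity of the optimal rates can simply be dropped.

We leave open whether trained networks attain the rate of Theorem 4.2. Theorem 4.1 gives an $L^1$ modulus of continuity of order $h\log(1/h)$, and we do not know whether every family has a selection of bounded variation.

## Appendix A. Technical Proofs

### A.1. Proofs of the Regularity Results

*Proof of Lemma 2.2.* As a function of $(u,\mu)$, the vector field in (2.1) is $(r,C)$-regular on $[-R-1,R+1]^d\times\mathcal P$. Extend it, and $g$, to the whole space by Stein's extension operator [17, Chapter VI]. This operator is linear and bounded on both $L^\infty$ and $W^{r,\infty}$, so it preserves regularity.

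Next, replace $u$ in the vector field by $\chi(u)$. Here $\chi$ acts coordinatewise, is smooth and nondecreasing, equals the identity on $[-R,R]$, and satisfies $|\chi|\le R+1$. Its derivatives can be bounded independently of $R$.

Solve the modified system backward from $(u,\mu)(T)=(g_\kappa(\cdot,\nu),\nu)$, and set $G_\kappa(\nu)=\mu(0)$ and $V_\kappa(t,\nu)=u(t)$. Part 1 follows from the standard regularity of ODE flows, with Gronwall's inequality for the dependence on $\kappa$.

Suppose that $\mu(0)\in\mathcal P$. The linear Kolmogorov equation with rates $\gamma_\kappa^*(y,\Delta_y\chi(u))$ has a solution in $\mathcal P$ starting at $\mu(0)$. By uniqueness, that solution is $\mu$.

At a state $x$ where $u(t)$ is largest, we have $\Delta_x\chi(u)\le0$. Since $H$ is nondecreasing in each $p_y$, it follows that $-\dot u_x\le H_\kappa(x,0)+F_\kappa(x,\mu)$. Hence $\max_xu_x\le R$, and similarly $\min_xu_x\ge-R$. The same argument applies to solutions of (2.1). The two systems therefore have the same solutions, which proves part 2.

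Finally, $G_\kappa-\mathrm{id}$ is bounded, so $G_\kappa$ has degree one at $\eta$ on a large ball. All preimages of $\eta$ lie in $\mathcal P\subset Q_0$, and excision gives part 3. ∎

Define the exceptional sets
$$E_j(\delta)=\{z\in\mathcal Z:\operatorname{dist}(\eta,G_\kappa(S_j))\le\delta\}.$$

**Lemma A.1.** *(a) $\rho(E_j(\delta))\le C2^j\delta$.*

*(b) Let $z\notin E_j(\delta)$, and let $\tilde G$ belong to any family in $\mathcal G_r$. Suppose that*
$$|\eta-\tilde\eta|+\sup_{S_j}|G_\kappa-\tilde G_{\tilde\kappa}|\le\delta.$$
*Then the first $j$ subdivisions in Algorithm 1 are defined for both $(G_\kappa,\eta)$ and $(\tilde G_{\tilde\kappa},\tilde\eta)$, and they return the same cube $Q_j$.*

*Proof.* For (a), we may assume $\delta\le1$. Each wall has a $\delta$-net of at most $C\delta^{1-m}$ points. Since $G_\kappa$ is Lipschitz, the $\delta$-neighborhood of the wall's image is covered by that many balls of radius $C\delta$. Its volume is therefore at most $C\delta$. Sum over the $m(2^j+1)$ walls and integrate in $(t,\kappa)$.

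For (b), the linear homotopy from $G_\kappa-\eta$ to $\tilde G_{\tilde\kappa}-\tilde\eta$ has no zero on $S_j$. This set contains the boundary of every cube of level at most $j$. Hence all the degrees consulted by the algorithm agree. ∎

In particular, $\Phi^*$ is continuous on the Borel set $\mathcal Z^*$, and $\operatorname{osc}_h$ is lower semicontinuous there.

*Proof of Theorem 4.1.* By Lemma A.1(b) and the Lipschitz bounds on $G$ and $V$, there is a constant $C_1$ such that
$$\operatorname{osc}_h\le C_1(2^{-j}+h)\quad\text{on }\mathcal Z^*\setminus E_j(C_1h).$$
Enlarge $C_1$ so that $\operatorname{osc}_h\le C_1$ everywhere. The first claim is then trivial unless $2C_1h<\ell<C_1$. In that range, take the least $j$ with $C_12^{-j}\le\ell/2$. Then $\{\operatorname{osc}_h>\ell\}\subset E_j(C_1h)$, which has measure at most $C2^jh\le Ch/\ell$. The second claim follows from
$$\int\operatorname{osc}_h^2\,d\rho=\int_0^{C_1}2\ell\,\rho(\operatorname{osc}_h>\ell)\,d\ell\le Ch.\qquad∎$$

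### A.2. Proof of the Minimax Upper Bound

We use the following entropy bound. For $0<\varepsilon\le1$, the $(r,C)$-regular functions on the product of an $a$-dimensional box and $\mathcal K$ can be partitioned into at most
$$\exp\big(C\varepsilon^{-k-a/r}\big)\tag{A.1}$$
sets of uniform diameter at most $\varepsilon$. Indeed, by [18], a ball of $\mathcal C^{r-1,1}$ in $a\ge1$ variables has $\varepsilon$-entropy $\mathcal O(\varepsilon^{-a/r})$. Applying this at each point of a $c\varepsilon$-net of $\mathcal K$ gives (A.1). For $a=0$, apply [18] to Lipschitz functions of $\kappa$.

The gain comes from the fact that $G$ needs to be known accurately only on the walls, which have dimension $d-2$.

**Step 1: a cover at each scale.** Let $\delta=n^{-1/(q+1)}$, and let $J$ be the largest integer with $2^J\le\delta^{-1/2}$. For $0\le j\le J$, choose a partition $\Pi_j$ of $\mathcal G_r$ such that any two families in the same cell satisfy
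$$|G-\tilde G|\le\delta\ \text{ on }S_j\times\mathcal K,\qquad|V-\tilde V|\le2^{-j}\ \text{ on }[0,T]\times Q_0\times\mathcal K.$$
Applying (A.1) to each wall and to $V$, we can arrange that
$$\log|\Pi_j|\le C2^j\delta^{-q}+C2^{j(q+2)}\le C2^j\delta^{-q}=C2^jn\delta.\tag{A.2}$$
Here we used $k+d/r\le q+2$. We also used $2^{j(q+1)}\le\delta^{-(q+1)/2}\le\delta^{-q}$, which holds because $q\ge1$.

Fix a representative family in each cell $\pi\in\Pi_j$, and let $E_\pi$ be its set $E_j(\delta)$. For $z\notin E_\pi$, let $\psi_\pi(z)$ be its value $V_\kappa(t,\nu)$, where $\nu$ is the center of the cube $Q_j$ that it selects. By Lemma A.1, we have $\rho(E_\pi)\le C2^j\delta$. Moreover, every family in $\pi$ satisfies
$$|\Phi^*-\psi_\pi|\le C_22^{-j}\quad\text{almost everywhere outside }E_\pi.\tag{A.3}$$

**Step 2: the estimator.** Call $\pi\in\Pi_j$ *consistent* if $|y_i-\psi_\pi(z_i)|\le C_22^{-j}$ whenever $z_i\notin E_\pi$. Almost surely, the cells containing the true family are all consistent.

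List the finitely many nonempty intersections $\pi_0\cap\dots\cap\pi_J$ with $\pi_j\in\Pi_j$, and fix one family in each. Choose the first intersection whose cells $\hat\pi_0,\dots,\hat\pi_J$ are all consistent. Let $\widehat\Phi$ be the selection of its fixed family.

**Step 3: the error.** Fix $j$, and let $\pi\in\Pi_j$ contain the true family. For $\pi'\in\Pi_j$, set
$$D_{\pi'}=\{z\notin E_\pi\cup E_{\pi'}:\ |\psi_\pi(z)-\psi_{\pi'}(z)|>2C_22^{-j}\}.$$
If $\pi$ and $\pi'$ are both consistent, then $D_{\pi'}$ contains no sample. A union bound gives $\Pr(\rho(D_{\hat\pi_j})>a)\le|\Pi_j|e^{-na}$. Integrating in $a$ and using (A.2),
$$\mathbb E\,\rho(D_{\hat\pi_j})\le\frac{1+\log|\Pi_j|}{n}\le C2^j\delta.$$
Together with (A.3), this yields
$$\mathbb E\,\rho\big(|\widehat\Phi-\Phi^*|>4C_22^{-j}\big)\le C2^j\delta.$$
Both maps are bounded, so summing over dyadic levels gives
$$\mathbb E\|\widehat\Phi-\Phi^*\|_{L^2(\rho)}^2\le C4^{-J}+C\sum_{j=0}^J4^{-j}\,2^j\delta\le C\delta.\qquad∎$$

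### A.3. Proof of the Minimax Lower Bound

We use a standard noiseless form of Assouad's argument.

**Lemma A.2.** *Let $\Phi_\omega$, $\omega\in\{0,1\}^M$, be targets, and let $U_1,\dots,U_M$ be disjoint sets with $\rho(U_i)\le1/(2n)$. Suppose that flipping $\omega_i$ changes the observation only at inputs in $U_i$, and changes $\Phi_\omega$ by at least $a$ in squared $L^2(U_i,\rho)$ norm. Then every estimator has risk at least $Ma/8$ for some $\omega$.*

*Proof.* Draw $\omega$ uniformly. With probability at least $1/2$, no sample lies in $U_i$. On that event the data do not depend on $\omega_i$. The squared error on $U_i$, averaged over the two values of $\omega_i$, is then at least $a/4$. Sum over $i$. ∎

We construct games whose equilibrium changes by an amount of order one across a layer of width $2\delta$. The bits $\omega_i$ are hidden inside this layer.

**Step 1: the response to a fixed terminal value.** Take (2.2) with $F=0$, and prescribe $u(T)=(-s,0,\dots,0)$ with $|s|\le1$. Then $u_2=\dots=u_d$. Put
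$$p=u_2-u_1,\qquad\mu^\perp=(\mu_3-\mu_2,\dots,\mu_d-\mu_2),$$
so that $(\mu_1,\mu^\perp)$ are affine coordinates on $\mathcal P$. For $d=2$, the variable $\mu^\perp$ is absent. The equations become
$$
\begin{aligned}
\dot p&=2dp-(d-2)p^2/16,\qquad p(T)=s,\\
\dot\mu_1&=(2+p/8)(1-\mu_1)-(d-1)(2-p/8)\mu_1,\\
\dot\mu^\perp&=-(2d+p/8)\mu^\perp.
\end{aligned}\tag{A.4}
$$
The first equation gives $|p|\le1$ and $\partial_sp\ge c$ on $[0,T]$. The right side of the second has $p$-derivative at least $1/8$ when $\mu_1\in[0,1]$. Hence there are smooth functions $a_0,a_1,a_2$ of $s$, with $a_1,a_2>0$, such that
$$\mu_1(T)=a_0(s)+a_1(s)\eta_1,\qquad\mu^\perp(T)=a_2(s)\eta^\perp,\tag{A.5}$$
and $a_0'(s)+a_1'(s)\eta_1\ge c_0>0$ for all $\eta_1\in[0,1]$.

**Step 2: the terminal cost.** Fix three smooth functions of $\tau\in\mathbb R$:

- $s(\tau)\in[0,1]$ is nondecreasing, with $s'>0$ exactly on $(-2,2)$.
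- $\xi$ is odd, vanishes on $[-1,1]$, has $\xi'>0$ elsewhere, is affine on $[2,\infty)$, and satisfies $\xi(2)=1/4$.
- $\zeta$ is supported in $[-1,1]$ and equals a constant $\zeta_0>0$ on $[-\frac12,\frac12]$. Its $\mathcal C^1$ norm is at most $1/4$, and it will be reduced below independently of $\delta$.

The point $(\eta_1,\eta^\perp)=(\frac12,0)$ is interior to $\mathcal P$. Fix a box $[\frac12-c_1,\frac12+c_1]\times A\subset\mathcal P$ around it. For small $\delta>0$, choose $M\asymp\delta^{-q}$ disjoint boxes $A_i\subset A\times\mathcal K$, with sides $\delta^{1/r}$ in $\eta^\perp$ and $\delta$ in $\kappa$.

Let $\beta_i\in[0,1]$ be a rescaled copy of a fixed smooth bump, supported in $A_i$ and equal to one on the concentric box of half the size. Put $\beta=\sum_i\omega_i\beta_i$. Then $\delta\beta$ is $(r,C)$-regular. Define
$$
\begin{aligned}
X(\tau,\eta^\perp,\kappa)&=\tfrac12+\xi(\tau)+\delta\tau+\delta\zeta(\tau)\beta(\eta^\perp,\kappa),\\
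Y(\tau,\mu^\perp,\kappa)&=a_0+a_1X(\tau,\mu^\perp/a_2,\kappa),
\end{aligned}
$$
where each $a_i$ is evaluated at $s(\tau)$. We have $\partial_\tau X\ge\xi'+\delta/2$. With $w=\mu^\perp/a_2$,
$$\partial_\tau Y=a_1\partial_\tau X+s'\Big[a_0'+a_1'X-\frac{a_1a_2'}{a_2}\,\zeta\;w\cdot\nabla_w(\delta\beta)(w,\kappa)\Big].$$
Where $s'\ne0$, we have $X\in[0,1]$ for small $\delta$. The bracket is then at least $c_0/2$, provided that $\zeta$ is small enough. Consequently,
$$\partial_\tau Y\ge a_1\xi'+c_0s'/2\ge c>0,$$
with $c$ independent of $\delta$ and $\omega$.

The equation $Y(\tau,\mu^\perp,\kappa)=\mu_1$ therefore defines a smooth function $\tau(\mu,\kappa)$, bounded uniformly in $\delta$ and $\omega$. On bounded sets, the derivatives of $Y$ of order at most $r$ in $(\tau,\mu^\perp)$, and of order one in $\kappa$, are uniformly bounded. Implicit differentiation shows that $\tau(\mu,\kappa)$ is $(r,C)$-regular. So is
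$$g_\kappa(x,\mu)=-s(\tau(\mu,\kappa))\,\mathbf 1_{\{x=1\}}.$$
These bounds depend only on $d,k,r,T$. Thus the family belongs to $\mathcal G_r$ when $B$ is large enough.

**Step 3: uniqueness.** Given a solution of (2.1), let $\tau=\tau(\mu(T),\kappa)$. By (A.5), the relation $Y(\tau,\mu^\perp(T),\kappa)=\mu_1(T)$ reads
$$X(\tau,\eta^\perp,\kappa)=\eta_1.\tag{A.6}$$
Conversely, a root of (A.6) yields a solution of (2.1) through (A.4) with terminal value $s(\tau)$. The map $\tau\mapsto X$ is an increasing bijection of $\mathbb R$, so there is exactly one solution. Hence the family belongs to $\mathcal U_r$.

**Step 4: separation.** If $|\eta_1-\frac12|>\delta$, the root of (A.6) has $|\tau|>1$ and does not depend on $\omega$. Flipping $\omega_i$ thus changes the trajectory only for inputs in
$$U_i=\{z:\ |\eta_1-\tfrac12|\le\delta,\ (\eta^\perp,\kappa)\in A_i\},\qquad\rho(U_i)\asymp\delta^{q+1}.$$
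Where $|\eta_1-\frac12|\le\delta/4$ and $\beta_i=1$, the root is
$$\tau=(\eta_1-\tfrac12)/\delta-\omega_i\zeta_0.$$
On this fixed fraction of $U_i$, the flip changes $s(\tau)$ by at least a constant. Since $\partial_sp\ge c$, the same holds for $p(t)=\Phi_2-\Phi_1$.

Take $\delta=c\,n^{-1/(q+1)}$ with $c$ small. Lemma A.2 gives risk at least $cM\delta^{q+1}\ge c\delta$. This completes the proof of Theorem 4.2. ∎

### A.4. Proof of the Approximation and Generalization Guarantees

Let $D=d+k$, the dimension of $\mathcal Z$. We use three known results.

**(i)** [19, Theorem 1] combined with [20]. Let $\Omega\subset\mathbb R^D$ be a ball, and suppose that $\|\varphi\|_{H^{(D+3)/2}(\mathbb R^D)}\le1$. For each $N\ge1$, there is a function $\varphi_N(z)=\sum_{i\le N}c_i(w_i\cdot z+b_i)_+$ with $|w_i|=1$, $|b_i|\le C$, $\sum_i|c_i|\le C$ and
$$\|\varphi-\varphi_N\|_{L^2(\Omega)}\le CN^{-(D+3)/(2D)}.$$

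**(ii)** [8, Lemma 2.3]. On any $n$ points of $\mathcal Z$, each output coordinate of $\mathcal{NN}(W,L,K)$ has Rademacher complexity at most $CK\sqrt{L/n}$.

**(iii)** [21, Theorem 1]. Consider the squared loss, bounded labels, and a bounded class with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-1/n$, every member has risk at most twice its empirical risk plus $C(\mathfrak R_n^2\log^3n+n^{-1}\log n)$.

*Proof of Corollary 4.3.* Let $\varphi$ be a coordinate of $\Phi^*$, extended by zero outside $\mathcal Z^*$. Since $\mathcal Z$ is a polytope, Theorem 4.1 gives $\|\varphi(\cdot+v)-\varphi\|_{L^2}^2\le C|v|$. Averaging over $|v|\le h$ and applying Plancherel's theorem,
$$\int_{|\xi|>1/h}|\hat\varphi(\xi)|^2\,d\xi\le Ch.$$
For $h\le1$, let $\varphi_h$ be the Fourier truncation of $\varphi$ to $|\xi|\le1/h$. The last bound and a sum over dyadic shells give
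$$\|\varphi-\varphi_h\|_{L^2}\le Ch^{1/2},\qquad\|\varphi_h\|_{H^{(D+3)/2}}\le Ch^{-(D+2)/2}.$$

Apply (i) to $\varphi_h$ with $h=C_3K^{-2/(D+2)}$ and $N=\lfloor K^2\rfloor\ge ch^{-D}$. For $C_3$ large, the resulting network has weight bound at most $K$ and lies within $Ch^{1/2}$ of $\varphi$ in $L^2(\rho)$. If $h>1$, use the zero network instead. Stacking the $d$ coordinates and inserting identity layers does not increase the weight bound [8, Proposition 2.5]. This gives a network $\Psi$ that proves the first claim.

Let $\|\cdot\|_n$ denote the empirical $L^2$ norm. Clipping can only reduce the distance to $\Phi^*$, so approximate minimality gives
$$\|\widehat\Psi_n-\Phi^*\|_n\le\|\Psi-\Phi^*\|_n+2\|y-\Phi^*\|_n+\sqrt{\varepsilon_{\rm opt}}.$$
By the contraction principle, (ii) also holds for clipped networks. Apply (iii) to each coordinate, with the exact labels $\Phi^*(z_i)$, and take expectations. The exceptional event contributes at most $C/n$. ∎

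### A.5. Proof of Theorem 5.1

**Step 1: reduction to a scalar map.** For $d=2$ and $T=2$, system (A.4) is linear. It gives
$$p(t)=se^{-4(2-t)},\qquad\mu_1(T)=\tfrac12+e^{-8}(\eta_1-\tfrac12)+20\lambda s,\qquad\lambda=\frac{1-e^{-16}}{1280}.$$
Put $\theta_0=e^{-8}/\lambda<\frac12$ and $\theta=\theta_0\eta_1$, and use the coordinate $v(\mu)=4+(\mu_1-\frac12)/\lambda$.

Choose a smooth $\varphi_\kappa:\mathbb R\to[-12,2]$, affine in $\kappa$ and independent of $\kappa$ on $(-\infty,3]$, such that:

- $\varphi_\kappa(v)=\kappa$ for $v\ge4$, and $\varphi_\kappa(v)=2-v^2$ on $[-3,3]$;
- $\varphi_\kappa\le-7$ on $(-\infty,-3]$, and $\varphi_\kappa$ is nondecreasing on $(-\infty,-6]$;
- $\varphi_\kappa=-8$ on $[-9,-6]$, and $\varphi_\kappa=-12$ on $(-\infty,-11]\cup[-5,-4]$.

Define
$$g_\kappa(1,\mu)=-\frac{\varphi_\kappa(v(\mu))-4+\theta_0/2}{20},\qquad g_\kappa(2,\mu)=0.$$
Then $|g|\le1$. One Picard step acts on $v(\mu(T))$ by the map $P=\varphi_\kappa+\theta$. The initial guess is $v_0=4$, so $v_1=\kappa+\theta$. Whenever this orbit converges, the Picard iterates converge to a solution of (2.1).

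An orbit that reaches $(-\infty,-3]$ next enters $[-12,-6]$. The map $P$ sends this interval into itself and is nondecreasing there, so the orbit converges. Orbits that visit $I=[-6.5,-6]$ converge to $-8+\theta$. Orbits that visit $I'=[-5,-4]$ converge to $-12+\theta$. For these two limits, the values of $p(t)$ differ by at least $e^{-8}/5$ at every time.

**Step 2: the gaps.** Fix $\theta>0$ and put $a=2+\theta$, so that $P(v)=a-v^2$ on $[-3,3]$. Let $b\in(2,a)$ solve $b^2=b+a$, and put $h=\sqrt{a-b}\le\sqrt\theta$.

A point of $[-b,b]$ leaves that interval in one step exactly when it lies in $O=(-h,h)$. Its next image is below the fixed point $-b$. Since
$$P(-b-e)=-b-e(2b+e)\qquad(0\le e\le3-b),\tag{A.7}$$
its orbit eventually reaches $(-\infty,-3]$.

The inverse branches $w\mapsto\pm\sqrt{a-w}$ map the complex disc $|w|<a$ univalently into itself. Let $\psi$ range over their $2^j$ compositions of length $j$. The intervals $\psi([-b,b])$ are disjoint, and their union is the set of points that remain in $[-b,b]$ for $j$ steps. We call $\psi(O)$ a *gap of generation $j$*.

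Koebe's distortion theorem [22] states that, with $\varrho=|w|/a$,
$$\frac{1-\varrho}{(1+\varrho)^3}\le\frac{|\psi'(w)|}{|\psi'(0)|}\le\frac{1+\varrho}{(1-\varrho)^3}.$$
Applied on $[-b,b]$, it shows that each generation removes at least a fixed fraction, depending on $\theta$, of what remains. Thus almost every point lies in a gap. By Fubini's theorem, Picard iteration converges for almost every $(\eta,\kappa)$.

On $[-1,1]$, the distortion is bounded by an absolute constant. Hence $|\psi(O)|\le Ch\,|\psi([-1,1])|$, and
$$\text{the gaps of any one generation have total length at most }C\sqrt\theta.\tag{A.8}$$
Moreover, $b^2-P(v)^2=(b^2-v^2)(v^2-h^2)$. For $h<|v|<b$, the map $P$ therefore expands the metric $|dv|/\sqrt{b^2-v^2}$ by the factor $2|v|/\sqrt{v^2-h^2}\ge2$. The interval $[-b,b]$ has length $\pi$ in this metric, so
$$\text{each gap of generation }j\text{ has length at most }\pi b\,2^{-j}\le8\cdot2^{-j}.\tag{A.9}$$

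**Step 3: both limits occur in every gap.** Let $\psi_-(w)=-\sqrt{a-w}$. It maps $[-6.5,-b]$ into $[-3,-b]$, with $|\psi_-'|\le1/4$ and with $\log|\psi_-'|$ uniformly Lipschitz. Summing a geometric series shows that its iterates have uniformly bounded distortion on this interval.

Let $I_l=\psi_-^l(I)$, and let $e_l$ be the largest distance from a point of $I_l$ to $-b$. Bounded distortion gives $|I_l|\ge ce_l$, and (A.7) gives $4\le e_{l-1}/e_l\le6$. Since $e_0>h^2$, some $l\ge1$ satisfies $h^2/6\le e_l\le h^2$.

For $v\in O$, we have $P^2(v)=P(-b-(h^2-v^2))$. The points $v\in O$ with $-b-(h^2-v^2)\in I_l$ form a set of measure at least $|I_l|/(2h)\ge ch$, and their orbits visit $I$. The same argument applies to $I'$.

By the distortion bound on $[-1,1]$, each of the two limits therefore attracts at least a fixed fraction of every gap. This fraction is independent of $\theta$ and of the generation.

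**Step 4: the error.** Let $j_0=\lceil\log_2(C_4K)\rceil$ with $C_4$ large, and suppose that $0<\theta\le c/j_0^2$ with $c$ small. As $\kappa$ ranges over $[0,1]$, the point $v_1$ ranges over $[\theta,1+\theta]$. By (A.8) and (A.9), the gaps of generation at least $j_0$ contained in this interval have total length at least $1/2$.

For fixed $(t,\eta)$, the function $\Psi_2-\Psi_1$ varies by at most $16/C_4\le e^{-8}/10$ on each such gap. By Steps 1 and 3, the integral of $|\Psi-\Phi^{\rm Pic}|^2$ over the gap is at least a constant times its length. Sum over the gaps, and integrate over $t$ and over $0<\eta_1\le c/j_0^2$. The result is at least $c/j_0^2\ge c/\log^2K$. ∎

### A.6. Proof of Theorem 5.2

**Step 1: the equilibrium equations.** Put $p=u_2-u_1$ and $v=\mu_1-\mu_2$. We take $g_\kappa(1,\mu)=-\Gamma_\kappa(v)$ and $g_\kappa(2,\mu)=0$, with $\Gamma$ chosen below. The value function solves
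$$\dot u_1=-\min(0,p)-\mu_1,\qquad\dot u_2=-\min(0,-p)-\mu_2.$$
By the usual verification argument, a control is optimal exactly when, at almost every time, it minimizes the Hamiltonian in each state of positive mass. Equilibrium pairs thus correspond to solutions of
$$\dot p=p+v,\qquad\dot v=\sigma-v,\qquad\sigma\in\operatorname{Sign}(p),\tag{A.10}$$
with $v(0)=\eta_1-\eta_2$ and $p(T)=\Gamma_\kappa(v(T))$. Here $\operatorname{Sign}(0)=[-1,1]$. A given $\sigma$ is realized by the rate $(1-\sigma)/2$ from state 1 to state 2 and the rate $(1+\sigma)/2$ in the other direction.

For two solutions of (A.10),
$$\frac d{dt}\big[(p-\tilde p)(v-\tilde v)\big]=(v-\tilde v)^2+(p-\tilde p)(\sigma-\tilde\sigma)\ge(v-\tilde v)^2.$$
If they have the same $v(0)$, it follows that
$$(p(T)-\tilde p(T))(v(T)-\tilde v(T))\ge\int_0^T(v-\tilde v)^2\,dt.\tag{A.11}$$

**Step 2: explicit solutions.** For $e\in[0,\frac12]$, put $t_1=\log(1+|v(0)|)$ and $t_2=T+\log(1-e)$. Then $t_1<t_2$, because $T=2>2\log2$. With $\varsigma=\operatorname{sign}v(0)$, direct differentiation shows that
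$$
(v,p)(t)=\begin{cases}
\varsigma\,\big(\exp(t_1-t)-1,\ 1-\cosh(t_1-t)\big),&t\le t_1,\\
(0,0),&t_1\le t\le t_2,\\
\big(1-\exp(t_2-t),\ \cosh(t-t_2)-1\big),&t\ge t_2
\end{cases}\tag{A.12}
$$
solves (A.10). It ends at $v(T)=e$ and $p(T)=\Lambda(e):=e^2/(2(1-e))$. The function $\Lambda$ is increasing and does not depend on $\eta$.

**Step 3: the terminal cost.** Fix a smooth $\chi:\mathbb R\to[0,\frac12]$ that equals the identity on $[\frac18,\frac38]$ and satisfies $0\le\chi'\le1$. Extend $\phi$ continuously to $\mathbb R^k$.

Every open set is the positivity set of a nonnegative smooth function with $\mathcal C^r$ norm at most one: sum countably many bumps with rapidly decreasing weights. Apply this to $\{v>\phi(\kappa)\}$ and $\{v<\phi(\kappa)\}$, and subtract. This gives a smooth $w(v,\kappa)$ with $\|w\|_{\mathcal C^r}\le2$ that has the sign of $v-\phi(\kappa)$. Define
$$\Gamma_\kappa(v)=\Lambda(\chi(v))-w(v,\kappa).$$
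Its $\mathcal C^r$ norm is bounded independently of $\phi$. The solution (A.12) with $e=\phi(\kappa)$ meets the terminal condition, so it is an equilibrium.

**Step 4: uniqueness.** Let any equilibrium end at $(v_T,p_T)$. Comparing it with (A.12) through (A.11) gives
$$(p_T-\Lambda(e))(v_T-e)\ge0\qquad\text{for all }e\in[0,\tfrac12].$$
If $v_T>\phi(\kappa)$, let $e$ increase to $\min(v_T,\frac12)$, which is at least $\chi(v_T)$. We obtain $p_T\ge\Lambda(\chi(v_T))>\Gamma_\kappa(v_T)$, a contradiction.

If $v_T<\phi(\kappa)$, let $e$ decrease to $\max(v_T,0)$, which is at most $\chi(v_T)$. We obtain $p_T\le\Lambda(\chi(v_T))<\Gamma_\kappa(v_T)$, again a contradiction.

Hence $v_T=\phi(\kappa)$. By (A.11), the path $v$ coincides with (A.12), and it determines $u$.

**Step 5: no uniform rate.** The flow map depends on the family only through the value $\phi(\kappa)$. Divide $\mathcal K$ into $M\ge2n$ congruent cubes. Take $\phi=\frac18+\frac14\sum_i\omega_i\beta_i$, where $\beta_i\in[0,1]$ is continuous, supported in the interior of the $i$-th cube, and equal to one on half of its volume.

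Where $\beta_i=1$, flipping $\omega_i$ changes $p$ by a fixed nonzero function of $t$, by (A.12). Lemma A.2 applies with $a=c/M$. It gives risk at least $c/8$ for every $n$. ∎
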